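# Breadth-First Depth-Next: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In *collaborative tree exploration*, $k$ robots start at the root of an unknown tree and must traverse all its edges and come back. They move in synchronous rounds and communicate freely. Cosson, Massoulié and Viennot [CMV23a] introduced the algorithm Breadth-First Depth-Next (BFDN), with a guarantee of $2n/k+D^2(\min\{\log\Delta,\log k\}+2)$ rounds on trees with $n$ nodes, depth $D$ and maximum degree $\Delta$. Their proof solves a two-player game and reduces the algorithm to it. We prove the same guarantee, for the same algorithm and with the same constants, by a direct count. Its main step is that, at any depth below the root, at most $k/j$ nodes are ever sent a $j$-th robot.

## 1 Introduction

**Problem setting.** Fraigniaud, Gąsieniec, Kowalski and Pelc [FGKP06] asked how fast $k$ robots can explore a tree of which they have no map. The robots start at the root, and each may cross one edge per round. Reaching a node reveals its incident edges to the whole team. The *runtime* is the number of rounds until every edge has been traversed and every robot is back at the root.

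**Main results.** We give a short, self-contained proof of the main theorem of [CMV23a], restated below as Theorem 1.

BFDN sends each robot that is at the root to a shallowest node with an unexplored edge, choosing one with the fewest robots assigned to it. The difficulty is to bound the number of such trips to a given depth. In [CMV23a] this takes four steps:

1. Define a game with balls in urns, and write a two-parameter recurrence for its value.
2. Determine the adversary's best response by induction.
3. Evaluate the resulting play.
4. Simulate the algorithm by a variant of the game with another starting position.

We replace these steps by a count. Say that the $j$-th trip to a node has *rank* $j$. Just before the first trip of rank $j$ at some depth, each node of that depth that will receive such a trip already ties up $j$ robots. So there are at most $k/j$ of these trips. Moreover, each robot makes at most one trip of rank $\Delta$ or more per depth. Summing over ranks gives the bound. The count also applies when an adversary can block robots and no return to the root is required (Proposition 3).

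**Useful context and related works.** The algorithm of [FGKP06] takes $\mathcal O(n/\log k+D)$ rounds. Brass, Cabrera-Mora, Gasparri and Xiao [BCGX11] obtained the additive guarantee $2n/k+\mathcal O((D+k)^k)$, which BFDN improved. Later work made the additive term linear in $D$: first $\mathcal O(k^{\log_2k-1}D)$ [Cos24], then $\mathcal O(kD)$ [CM24a], and recently $\mathcal O(D\log^2k)$ [CM26]. These results concern other algorithms and rest on tree-mining games. They do not imply Theorem 1.

The closest work is [CMV23a] itself, and we keep three of its ideas:

- The runtime is controlled by the number of trips to each depth.
- The robot that discovers a node stays in its sub-tree while the node has an unexplored edge, and can be counted with the robots sent there.
- About $\Delta$ robots exhaust the edges of a node, after which each robot makes at most one more trip to that depth.

Our contribution is the count by rank, which removes the need for Theorem 3, Lemma 4 and the reduction in Section 3.1 of that paper.

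Harmonic bounds for balancing over a shrinking set are classical. They appear for uniform metrical task systems [BLS92], where the urn game has also been applied [CM24b], and for balls in bins under deletions (see [KSS26]). The usual sum is over the number of surviving bins. Ours is its transpose, a sum over loads, which needs no rounding and can simply be cut off at $\Delta$.

We know of no earlier proof of Theorem 1 that avoids the game. Our comparison is with the arXiv text [CMV23a]. The conference version [CMV23b] also relies on the game, according to its abstract. We have not seen its full text or the thesis [Cos25].

**Structure of paper.** Section 2 recalls BFDN and derives Theorem 1 from a bound on the number of trips. Section 3 proves that bound. Section 4 treats blocked robots.

**Notations.** Logarithms are natural, and $[k]=\{1,\dots,k\}$. The tree has $n\ge2$ nodes. The depth of a node is its distance to the root, and $D$ is the largest depth. The sub-tree $T(v)$ consists of $v$ and its descendants. We write $L=\min\{\log\Delta,\log k\}$.

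## 2 The Breadth-First Depth-Next algorithm

**Theorem 1** ([CMV23a, Theorem 1]). *With $k$ synchronous robots that communicate freely, BFDN explores any tree with $n$ nodes, depth $D$ and maximum degree $\Delta$, and brings all robots back to the root, in at most*
$$\frac{2n}{k}+D^2\big(\min\{\log\Delta,\log k\}+2\big)$$
*rounds.*

**Partially explored tree.** A node is *discovered* once a robot has occupied it. An untraversed edge from a discovered node to one of its children is *dangling*. A discovered node is *open* if it has a dangling edge, and *closed* otherwise. These statuses change only at the end of a round, and a closed node stays closed.

Every undiscovered node has an open strict ancestor, namely its deepest discovered ancestor. In particular, the tree is explored as soon as no node is open.

**Breadth-First Depth-Next algorithm.** Each robot $i$ has an *anchor* $v_i$, initially the root, and a list of edges $S_i$, initially empty. The *load* of a node is the number of robots anchored at it. Algorithm 1 is that of [CMV23a], with its three procedures written in line. Ties are broken arbitrarily.

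**Algorithm 1** (BFDN).

```
repeat
  for i = 1, ..., k:
    if robot i is at the root:                             [Reanchor]
      A   <- the open nodes of minimum depth
      v_i <- a node of A of minimum load (the root if A is empty)
      S_i <- the path from the root to v_i
    if S_i is not empty:                                   [BF]
      remove the first edge of S_i and select it
    else:                                                  [DN]
      if robot i is at a node with an unselected dangling edge:
        select such an edge
      else:
        select the edge to the parent (at the root, stay put)
  all robots cross their selected edges, and statuses are updated
until no robot has moved
```

When Reanchor gives a robot an anchor $v$ other than the root, we say that the robot is *sent* to $v$. It then begins a *trip* to $v$, which lasts until it is back at the root. The depth of the trip is that of $v$. It lies in $\{1,\dots,D-1\}$, because $v$ has a child. Let $N_d$ be the number of trips of depth $d$ in the execution.

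### 2.1 Analysis of BFDN and proof of Theorem 1

**Correctness.** If no robot moves in some round, then all robots are at the root. No node is open, since otherwise robot 1 would have moved. So the algorithm stops only when the task is complete.

Termination and the runtime bound both follow from the next lemma. Its proof, in Section 3, does not assume termination.

**Lemma 2.** *For every $d\in\{1,\dots,D-1\}$, we have $N_d\le k(L+2)$.*

**Termination and time complexity.** Call a round *active* if some node is open when it starts. The active rounds precede all others.

**Claim 1.** *The robots make at most $2(n-1)+2\sum_{d=1}^{D-1}dN_d$ moves in total.*

*Proof.* A downward move is either a DN move through a dangling edge or a BF move. There is at most one move of the first kind per edge, and there are at most $d$ of the second kind per trip of depth $d$. No robot makes more upward moves than downward moves. ∎

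**Claim 2.** *In every active round but at most one, all robots move. Once no node is open, all robots are at the root within $2D-1$ rounds.*

*Proof.* A robot that stays put has just been anchored at the root, and has found no unselected dangling edge there. If the round is active, this means that the root is open and closes at the end of the round. That happens only once.

Once no node is open, no robot leaves the root. Any other robot has at most $D-1$ BF moves left, followed by at most $D$ upward moves. ∎

Let $\tau$ be the number of active rounds. The two claims and Lemma 2 give
$$k(\tau-1)\le 2(n-1)+k(L+2)D(D-1).$$
Hence $\tau$ is finite, and the runtime is at most
$$\tau+2D-1\;\le\;\frac{2n}{k}+(L+2)D(D-1)+2D\;\le\;\frac{2n}{k}+(L+2)D^2 .$$
This proves Theorem 1. ∎

## 3 Counting trips by rank

We now prove Lemma 2. Fix $d\in\{1,\dots,D-1\}$. Order the trips by the calls to Reanchor that begin them, and give *rank* $j$ to the $j$-th trip to each node.

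**Claim 3.** *While a node $v$ of depth $d$ is open, the robot that discovered it stays in $T(v)$. Every robot sent to $v$ is still on that trip, either descending to $v$ or inside $T(v)$.*

*Proof.* A robot can leave $T(v)$ only by a DN move from $v$ to its parent. It selects this move only if no unselected dangling edge remains at $v$. In that case $v$ is closed by the end of the round. ∎

The load of an open node of depth $d$ is therefore the number of trips to it begun so far. This has the following consequence.

> $(\ast)$ *Just before a trip of depth $d$ and rank $j$ begins, every node of depth $d$ is either closed, or open with load at least $j-1$.*

Indeed, no shallower node is open at that moment, so all nodes of depth $d$ are discovered. The chosen node has load $j-1$, and this is the minimum among the open nodes of depth $d$.

**Claim 4.** *For every $j\ge1$, at most $k/j$ trips of depth $d$ have rank $j$.*

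*Proof.* These trips go to distinct nodes. Let $W$ be the set of these nodes, and consider the moment just before the first of these trips begins. No $w\in W$ is closed, since each is still to be chosen. By $(\ast)$, each $w\in W$ is open and has at least $j-1$ robots anchored at it.

The robot that discovered $w$ is not one of them, because by Claim 3 it has not been to the root since the discovery. We thus have at least $j$ robots that are descending to their anchor $w$ or are inside $T(w)$. These groups are disjoint for distinct nodes $w$ of the same depth, so $j|W|\le k$. ∎

**Claim 5.** *Each robot makes at most one trip of depth $d$ and rank at least $\Delta$.*

*Proof.* Suppose that robot $i$ begins such a trip in round $t$. Let $w$ be any node of depth $d$ that is not yet closed. By $(\ast)$, at least $\Delta-1$ robots have been sent to $w$ by round $t$, and each of them calls DN at $w$ by round $t+d$. Each call selects a new dangling edge of $w$, unless none is left. Since $w$ has at most $\Delta-1$ children, it is closed by the end of round $t+d$.

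Robot $i$ starts round $t+d$ at its anchor. Its next call to Reanchor therefore comes in a later round, when all nodes of depth $d$ are closed. ∎

*Proof of Lemma 2.* By Claim 4, no rank exceeds $k$. Apply Claim 4 to the ranks below $\Delta$ and Claim 5 to the others:
$$N_d\;\le\;\sum_{j=1}^{\min\{k,\,\Delta-1\}}\frac kj\;+\;k\;\le\;k(1+L)+k.\qquad∎$$

**Remark 3.1.** The proof also avoids two inaccurate steps in [CMV23a]. The analysis of the game there bounds $\sum_{h=1}^k\lceil k/h\rceil$ by $k\log k+k$, which fails for $k=7$: the two sides are $21$ and about $20.62$. The count of idle rounds there takes all robots to be moving upward once the last edge is explored, although some may still be descending to their anchors. Our Claim 2 allows for such robots, so the theorem holds with its stated constants.

## 4 Extension to adversarial robot break-downs

In the model of [CMV23a, Section 4.2], an arbitrary array $M_{ti}\in\{0,1\}$ specifies whether robot $i$ may move in round $t$. The **for** loop of Algorithm 1 runs only over the robots that may move. The algorithm continues as long as some node is open, and the robots need not return to the root. We recover the guarantee given there, with $\log k+1$ in place of $\log k+2$.

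**Proposition 3.** *In this model, BFDN traverses every edge provided that*
$$\frac1k\sum_{t}\sum_{i\in[k]}M_{ti}\;\ge\;\frac{2n}{k}+D^2(\log k+1).$$

*Proof.* A selected edge is still crossed in the round in which it is selected. This is the only fact about timing used in Claims 1, 3 and 4, so they remain valid. Claim 4 gives $N_d\le\sum_{j=1}^k k/j\le k(\log k+1)$. As in Claim 2, every robot that may move does so in all active rounds but at most one.

If some edge were never traversed, every round would be active, and we would have
$$\sum_{t,i}M_{ti}\;\le\;k+2(n-1)+k(\log k+1)D(D-1)\;<\;2n+k(\log k+1)D^2 .$$
This contradicts the hypothesis. ∎

## References

[BCGX11] P. Brass, F. Cabrera-Mora, A. Gasparri and J. Xiao. Multirobot tree and graph exploration. *IEEE Transactions on Robotics* 27(4):707–717, 2011.

[BLS92] A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM* 39(4):745–763, 1992.

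[CM24a] R. Cosson and L. Massoulié. Collective tree exploration via potential function method. *ITCS 2024*. arXiv:2311.01354.

[CM24b] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.

[CM26] R. Cosson and L. Massoulié. Polylogarithmic collective tree exploration. arXiv:2609.26789, 2026.

[CMV23a] R. Cosson, L. Massoulié and L. Viennot. Breadth-First Depth-Next: optimal collaborative exploration of trees with low diameter. arXiv:2301.13307, 2023.

[CMV23b] R. Cosson, L. Massoulié and L. Viennot. Efficient collaborative tree exploration with Breadth-First Depth-Next. *DISC 2023*, LIPIcs 281, 14:1–14:21.

[Cos24] R. Cosson. Breaking the $k/\log k$ barrier in collective tree exploration via tree-mining. *SODA 2024*, 4264–4282. arXiv:2309.07011.

[Cos25] R. Cosson. PhD thesis, 2025.

[FGKP06] P. Fraigniaud, L. Gąsieniec, D. R. Kowalski and A. Pelc. Collective tree exploration. *Networks* 48(3):166–177, 2006.

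[KSS26] H. Kaplan, S. Sapir and U. Stemmer. Load balancing under adaptive bin deletions. arXiv:2607.06211, 2026.
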